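\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\nr}{n_{\mathrm{r}}}
\newcommand{\nn}{n_{\mathrm{new}}}
\newcommand{\Xr}{\mathbf{X}_{\mathrm{r}}}
\newcommand{\Xn}{\mathbf{X}_{\mathrm{new}}}
\newcommand{\Sr}{\widehat{\Sigma}_{\mathrm{r}}}
\newcommand{\bh}{\widehat{\beta}^{\mathrm{c}}}

\title{REMI revisited: A short proof of the error bounds for regression with marginal information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The REMI estimator of Huang, Jiao, Liu and Yang fits a high dimensional linear model from marginal statistics and a reference panel. We give a short, self-contained proof of their bounds on its estimation and prediction errors. The original argument quotes two results on sub-exponential variables, proves four further lemmas, and controls three sample covariance matrices. Ours uses one scalar inequality, derived directly from the exponential series, and needs no matrix deviation bound for estimation. It yields explicit constants, shows that the estimator exists, and lowers a factor $s^2$ in the prediction bound to $s$, where $s$ is the number of significant coefficients. The theorem as originally printed needs three qualifications, and we show by examples that each is necessary.
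\end{abstract}
Keywords: Marginal information, reference panel, high dimensional regression.

\section{Introduction}

Let a response $Y$ depend on predictors $X=(X_1,\dots,X_p)^T$ through the linear model
\begin{equation}\label{model}
Y=X^T\beta^*+\epsilon .
\end{equation}
In genome-wide association studies the individual records are usually confidential, and only the marginal association of each predictor with the response is released. The correlations among predictors must then be taken from a second, smaller sample, called the reference panel. Huang et al.~\cite{REMI} studied the Lasso \cite{Tib} built from these two sources under the name REMI. Their main theorem bounds its estimation and prediction errors for sub-Gaussian data and a weakly sparse $\beta^*$. How little is needed to prove it?

Earlier work falls into three groups. (a) The original proof. Huang et al.\ write the gradient of the loss as a sum of three terms, two of which involve the unobserved covariance matrix of the study sample. Each term has its own lemma. These rest on an entrywise bound for sample covariance matrices, on a product and centering rule for sub-exponential norms, and on Bernstein's inequality \cite[Lemmas 3--8]{REMI}. (b) Other work on summary statistics. Mak et al.~\cite{Mak} proposed a closely related estimator. Li et al.~\cite{LCL} obtained minimax rates, with a finer dependence on signal strength than that of \cite{REMI}. Their theorem is stated for Gaussian designs and exactly sparse coefficients. (c) General theory for penalized quadratic losses. The cone argument for the Lasso is classical \cite{BRT,NRWY}, and so is the use of entrywise bounds to compare quadratic forms on a cone \cite{vdGB}. Loh and Wainwright \cite{LW} allow general surrogates for the Gram matrix and the marginal statistics, under exact sparsity and a side constraint on the $\ell_1$ norm. Their display (3.2) compares each surrogate with its population value. Zhao \cite[Lemma D.1]{Zhao} gives a recent form of the deterministic argument that includes the existence of a minimizer.

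We keep the cone argument and borrow the comparison with population values from \cite{LW}. The saving is in the probabilistic part. If the response is left in one piece, every random quantity to be bounded is an average of products of two sub-Gaussian variables. The moment generating function of such a product can be bounded in two lines, without centering it and without sub-exponential norms. This one estimate replaces all six lemmas of \cite{REMI}. It is a special case of Bernstein's inequality, proved by the classical exponential moment method (see \cite{Ver}), so the contribution here is a shorter route and not a new inequality.

Section~\ref{sec:model} defines the estimator. Section~\ref{sec:theory} states the bounds and relates them to the printed theorem. Section~\ref{sec:disc} compares the proofs. The Appendix contains the full proof, followed by the examples.

\section{The REMI model}\label{sec:model}

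Let $p\ge2$, and suppose that $\E X=0$, $\E XX^T=\Sigma$ and $\E X\epsilon=0$. The last condition holds when the noise is independent of $X$. The study sample $(\bX,\by)$ consists of $n$ independent copies of $(X,Y)$. The reference panel $\Xr$ and the test sample $\Xn$ have as rows $\nr$ and $\nn$ independent copies of $X$. The three samples need not be independent of one another.

The available data are $\widetilde{\by}=\bX^T\by/n$ and $\Sr=\Xr^T\Xr/\nr$. For $\lambda>0$, a REMI estimator $\bh$ is any minimizer of
\begin{equation}\label{remi}
F(\beta)=\beta^T\Sr\beta-2\beta^T\widetilde{\by}+\lambda\|\beta\|_1 .
\end{equation}
Since $\widetilde{\by}$ may lie outside the range of $\Sr$, the function $F$ can be unbounded below. The existence of $\bh$ is therefore part of what must be proved.

\section{Theoretical properties}\label{sec:theory}

Let $\A$ be the set of significant coordinates, $s=|\A|\ge 1$ and $\I=\A^c$. We write $v_\A$ for the vector $v$ with its entries outside $\A$ set to zero, and $\Sigma_j$ for column $j$ of $\Sigma$. Following \cite{REMI}, assume
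\begin{equation}\label{weak}
\|\beta^*_\I\|_\infty\le2\sigma_\epsilon\sqrt{\frac{\log p}{n}},\quad
\max_j\|\Sigma_j\|_1\le C_2,\quad
\|\beta^*_\A\|_1\le C_3,\quad
\|\beta^*_\I\|_1\le C_4 .
\end{equation}
The restricted eigenvalue condition with constant $\phi_0>0$ is
\begin{equation}\label{RE}
v^T\Sr v\ge\phi_0\|v\|_2^2\quad\text{whenever}\quad\|v_\I\|_1\le3\|v_\A\|_1 .
\end{equation}
This is a condition on a random matrix. As in the proof in \cite{REMI}, ``under \eqref{RE}, with probability at least $q$'' means that there is an event of probability at least $q$ on which \eqref{RE} implies the conclusion.

We measure tails by the sub-Gaussian norm $\|U\|_{\psi_2}=\inf\{a>0:\E e^{U^2/a^2}\le2\}$, which obeys the triangle inequality because $e^{u^2}$ is convex. Put
\[
\delta_m=\max\Big\{4\sqrt{\frac{\log p}{m}},\ \frac{8\log p}{m}\Big\}.
\]
The first term is the maximum when $m\ge4\log p$.

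\begin{theorem}\label{main}
Assume \eqref{weak}, $\max_j\|X_j\|_{\psi_2}\le K$ and $\|\epsilon\|_{\psi_2}\le\sigma_\epsilon$. Let $\lambda\ge4\rho$, where
\[
\rho=K\{K(C_3+C_4)+\sigma_\epsilon\}\,\delta_n+K^2C_3\,\delta_{\nr}+2C_2\sigma_\epsilon\sqrt{\frac{\log p}{n}} .
\]
Under \eqref{RE}, the following hold.

(i) With probability at least $1-4/p^3$, the function $F$ has a minimizer, and every minimizer satisfies
\[
\|\bh-\beta^*_\A\|_2\le\frac{3\lambda\sqrt s}{2\phi_0}.
\]

(ii) With probability at least $1-1/p^2-5/p^3$, the conclusion of (i) holds and every minimizer also satisfies
\[
\frac{\|\Xn(\bh-\beta^*_\A)\|_2^2}{\nn}\le\frac{9\lambda^2s}{4\phi_0^2}\big(C_2+16K^2s\,\delta_{\nn}\big).
\]
\end{theorem}

Theorem 1 of \cite{REMI} is written in terms of a positive bound $C_1\ge\max_j\Sigma_{jj}$, a constant $C$ that its statement leaves unspecified, and
\[
\lambda_0=2\bigg(\frac{C_1(C_3+C_4)}{\sqrt C}\sqrt{\frac{\log p}{n}}
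+\frac{C_1+\sqrt C\,C_2}{\sqrt C}\,\sigma_\epsilon\sqrt{\frac{\log p}{n}}
+\frac{C_1C_3}{\sqrt C}\sqrt{\frac{\log p}{\nr}}\bigg).
\]
It follows by substitution.

\begin{corollary}[Theorem 1 of \cite{REMI}]\label{cor}
Keep the assumptions of Theorem~\ref{main} on the data. Let $C\in(0,1]$ be small enough that $C_1/\sqrt C\ge\max\{4K^2,\,4K+C_2\}$. Let $n,\nr\ge(4/C)\log p$ and $\lambda=2\lambda_0$. Under \eqref{RE}, with probability at least $1-3/p^2-1/p^3$,
\begin{equation}\label{est}
\|\bh-\beta^*_\A\|_2\le3\lambda_0\sqrt s/\phi_0 ,
\end{equation}
and, if $\nn\ge4\log p$,
\begin{equation}\label{pred}
\frac{\|\Xn(\bh-\beta^*_\A)\|_2^2}{\nn}\le\frac{9\lambda_0^2s}{\phi_0^2}\Big(C_2+64K^2s\sqrt{\frac{\log p}{\nn}}\Big).
\end{equation}
\end{corollary}

Inequality \eqref{est} is exactly the estimation bound of \cite{REMI}. The prediction bound there is
\begin{equation}\label{old}
\mathcal O\bigg(\Big(\sigma_\epsilon\sqrt{\frac{s\log p}{n}}+\sqrt{\frac{s\log p}{\nr}}\Big)^2\bigg)
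\bigg(1+s^2\Big(\sqrt{\frac{\log p}{\nr}}+\sqrt{\frac{\log p}{\nn}}\Big)\bigg).
\end{equation}
Its first factor is the abbreviation used in \cite{REMI} for $\lambda_0^2s$, with the constants held fixed. (It is accurate if $\nr\le n$, or if $\sigma_\epsilon>0$ is also fixed.) Thus \eqref{pred} implies \eqref{old}. In the second factor, it replaces $s^2$ by $s$ and removes the term in $\nr$.

\begin{rem}\label{qual}
\normalfont
Corollary~\ref{cor} qualifies the printed statement in three ways. The examples in the Appendix show that the statement is false without them.

(a) The printed theorem allows any $\lambda\ge2\lambda_0$, but its bounds do not grow with $\lambda$. Its proof substitutes $\lambda=2\lambda_0$. Theorem~\ref{main} covers every larger $\lambda$.

(b) The printed theorem has no condition on $\nn$, although its proof applies to $\Xn$ a lemma that requires one. Theorem~\ref{main} covers every $\nn\ge1$.

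(c) The proof in \cite{REMI} treats $C$ as an absolute constant and uses $C_1$ as a bound on tails. It also loses a factor of two: its lemmas bound the vector $w$ in \eqref{score} below by $\lambda_0$, whereas its event $\mathcal E$ requires $\lambda_0/2$. Our condition on $C$ absorbs both points. Alternatively, Corollary~\ref{cor} holds with the absolute constant $C=1/16$ if one takes $C_1\ge\max\{K,K^2\}$ and $C_2\ge2\max_j\|\Sigma_j\|_1$.
\end{rem}

\section{Discussion}\label{sec:disc}

Three changes shorten the proof. First, $\widetilde y_j$ is treated as an average of copies of $X_jY$. The matrix $\bX^T\bX/n$ never appears, and the large effects, small effects and noise need no separate lemmas. The estimation bound then rests on $2p$ scalar averages, in place of all the entries of two covariance matrices. Second, the mean of each product is kept in the linear term of the exponential series. This removes the centering rule and the sub-exponential norms, and makes every constant explicit. Third, the test sample is compared directly with $\Sigma$. The original proof compares it with $\Sr$, which takes a second use of the optimality inequality and a second matrix deviation bound.

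Like the original theorem, our result concerns the estimator \eqref{remi}, called REMI-C in \cite{REMI}, and takes the restricted eigenvalue condition as a hypothesis.

\section*{Appendix}

\subsection*{Proofs}

\begin{lemma}\label{prod}
Let $(U_i,V_i)$, $1\le i\le m$, be independent copies of a pair $(U,V)$ of sub-Gaussian variables. With probability at least $1-2/p^4$,
\[
\Big|\frac1m\sum_{i=1}^mU_iV_i-\E UV\Big|\le\|U\|_{\psi_2}\|V\|_{\psi_2}\,\delta_m .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{prod}.}
The claim is trivial if either norm is zero, so scale both to one. Then $W=UV$ satisfies $\E e^{|W|}\le\frac12\E(e^{U^2}+e^{V^2})\le2$. For $|t|\le1$, the exponential series gives $e^{tW}\le1+tW+t^2(e^{|W|}-1)$, and hence
\[
\E e^{tW}\le1+t\,\E W+t^2\le e^{t\E W+t^2}.
\]
By Markov's inequality, each of the two tails has probability at most $e^{-mt(\delta_m-t)}$ for $0<t\le1$. For $t=\min\{1,\delta_m/2\}$ we have $mt(\delta_m-t)\ge\min\{m\delta_m/2,\,m\delta_m^2/4\}\ge4\log p$.
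\hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
(i). Write $b=\beta^*_\A$. By the triangle inequality, $\|Y\|_{\psi_2}\le K(C_3+C_4)+\sigma_\epsilon$ and $\|X^Tb\|_{\psi_2}\le KC_3$. For each $j$, apply Lemma~\ref{prod} to $(X_j,Y)$ in the study sample and to $(X_j,X^Tb)$ in the reference panel. With probability at least $1-4/p^3$, all $2p$ bounds hold. Then the three terms of
\begin{equation}\label{score}
w:=\widetilde{\by}-\Sr b=(\widetilde{\by}-\Sigma\beta^*)+(\Sigma b-\Sr b)+\Sigma\beta^*_\I
\end{equation}
are bounded in $\ell_\infty$ by the three terms of $\rho$, the last by \eqref{weak}. So $\|w\|_\infty\le\lambda/4$, and for every $v$,
\begin{align}
F(b+v)-F(b)&=v^T\Sr v-2w^Tv+\lambda(\|b+v\|_1-\|b\|_1)\label{incr}\\
&\ge v^T\Sr v+\tfrac\lambda2\big(\|v_\I\|_1-3\|v_\A\|_1\big).\nonumber
\end{align}
Suppose $F(b+v)\le F(b)$. Since $v^T\Sr v\ge0$, we get $\|v_\I\|_1\le3\|v_\A\|_1$, and then \eqref{RE} gives $\phi_0\|v\|_2^2\le\frac32\lambda\|v_\A\|_1$. As $\|v_\A\|_1\le\sqrt s\|v\|_2$, it follows that
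\begin{equation}\label{ball}
\|v\|_2\le\frac{3\lambda\sqrt s}{2\phi_0},\qquad\|v\|_1\le4\sqrt s\,\|v\|_2 .
\end{equation}
Thus the nonempty closed set $\{F\le F(b)\}$ is bounded. So $F$ attains its minimum, and \eqref{ball} holds for $v=\Delta:=\bh-b$.

(ii). Apply Lemma~\ref{prod} also to the $p(p+1)/2$ pairs $(X_j,X_k)$, $j\le k$, in the test sample. Outside a further event of probability at most $1/p^2+1/p^3$,
\[
\|\Xn\Delta\|_2^2/\nn\le\Delta^T\Sigma\Delta+K^2\delta_{\nn}\|\Delta\|_1^2 .
\]
Now use $\Delta^T\Sigma\Delta\le\sum_{j,k}|\Sigma_{jk}|(\Delta_j^2+\Delta_k^2)/2\le C_2\|\Delta\|_2^2$ and \eqref{ball}.
\hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
Here $\delta_m=4\sqrt{(\log p)/m}$ for each sample size involved, and comparing coefficients gives $\rho\le\lambda_0/2$. Apply Theorem~\ref{main} with $\lambda=2\lambda_0$, noting that $1/p^2+5/p^3\le3/p^2+1/p^3$ for $p\ge2$. For the variant in Remark~\ref{qual}(c), apply it with $C_2/2$ in place of $C_2$.
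\hfill$\Box$

\begin{rem}
\normalfont
We took the noise entries to be independent, as in \cite[Lemma 7]{REMI}. The proof also covers any noise vector $\boldsymbol\epsilon$ that is independent of $\bX$ and satisfies $\E e^{a^T\boldsymbol\epsilon}\le e^{3\sigma_\epsilon^2\|a\|_2^2/16}$ for all $a$. Conditionally on $\bX$, the exponential moments of $\pm\widetilde y_j$ are then at most those under independent $N(0,3\sigma_\epsilon^2/8)$ noise, whose $\psi_2$ norm is $\sigma_\epsilon$. Only these moments enter Markov's inequality.
\end{rem}

\subsection*{Examples for Remark \ref{qual}}

These examples are not used in the proofs. In each, the data are Gaussian, the three samples and the noise are independent, $\sigma_\epsilon=C_3=C_4=1$, $\A=\{1\}$, $\beta_1^*=1$ and $n=\nr=p^3$. Assertions about the study and reference samples hold with probability tending to one as $p\to\infty$.

\medskip
\noindent\emph{(a) Large $\lambda$.}
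Let $\Sigma$ be the identity and $\beta^*_\I=0$, and fix $K,C_1,C_2,C$ as in Corollary~\ref{cor}. Since $p\,\delta_{\nr}\to0$, Lemma~\ref{prod} puts the eigenvalues of $\Sr$ in $[1/2,2]$, so \eqref{RE} holds with $\phi_0=1/2$. The value $\lambda=3$ exceeds both $2\lambda_0$ and $2\|\widetilde{\by}\|_\infty$. Hence $\bh=0$ and the error is $1$, while the right side of \eqref{est} tends to zero.

\medskip
\noindent\emph{(b) Small $\nn$.}
In the same model take $\lambda=2\lambda_0$ and $\nn=1$. By \eqref{est}, $\bh_1\ne0$, so stationarity gives $|(\Sr\Delta)_1-w_1|=\lambda/2$. Since $|w_1|\le\lambda/4$, we have $\|\Delta\|_2\ge\lambda/8$. Given $\Delta$, the prediction error is distributed as $\|\Delta\|_2^2Z^2$ with $Z$ standard normal. It is therefore at least $\lambda^2(\log p)/32$ with probability at least $(1-o(1))\,\mathbb P(Z^2\ge2\log p)$, which has order $1/(p\sqrt{\log p})$. But \eqref{old} would bound it by $\mathcal O(\lambda^2\sqrt{\log p})$ outside probability $\mathcal O(1/p^2)$.

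\medskip
\noindent\emph{(c) A constant $C$ that does not depend on $C_2$.}
Fix any $C>0$ and $C_1\ge3$. Let $Z_1,Z_2$ be independent standard normals, $\gamma=10^{-3}$ and $\eta=2\sqrt{(\log p)/n}$. Set
\[
X=(Z_1,\ Z_1/4+\gamma Z_2,\ \gamma Z_2,\dots,\gamma Z_2)^T,\qquad\beta^*=(1,0,\eta,\dots,\eta)^T .
\]
We may take $K^2=8/3$, and \eqref{weak} holds with $C_2=8p\gamma^2/7$ for large $p$. The law of large numbers for $(Z_1,Z_2)$ gives $v^T\Sr v=(1+o(1))\,v^T\Sigma v$ uniformly in $v$. On the cone in \eqref{RE},
\[
v^T\Sigma v\ge(v_1+v_2/4)^2\ge v_1^2/16\ge\|v\|_2^2/160 .
\]
So \eqref{RE} holds with $\phi_0=1/200$, and for $\lambda=2\lambda_0$ the bound \eqref{est} reads $\|\Delta\|_2\le300\lambda$.

Here $\lambda=(2+o(1))C_2\eta\to0$, and the first two terms of \eqref{score} are $\mathcal O(\eta)$ in $\ell_\infty$. Hence $2w/\lambda=\frac78(0,1,\dots,1)^T+o(1)$ in $\ell_\infty$. For $v=a(-1,4,0,\dots,0)^T$ with $a=\lambda/(64\gamma^2)$, identity \eqref{incr} gives
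\[
F(b+v)-F(b)=\big(\tfrac14-\tfrac72+3+o(1)\big)a\lambda=-\big(\tfrac14+o(1)\big)a\lambda .
\]
Since $2\|w\|_\infty\le\lambda$, the same identity gives $F(b+\Delta)-F(b)\ge-2\lambda|\Delta_1|$. Every minimizer therefore has $|\Delta_1|\ge(1-o(1))\lambda/(512\gamma^2)>300\lambda$, and \eqref{est} fails.

\end{document}
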